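# Worst-Case Reserve Requirements in Robust Unit Commitment with Ramp Limits and $n-K$ Security Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Security constraints that pair the worst outage with the lowest wind can be met with a reserve of $w+Kp$ per period, where $w$ is the range of the net load, $K$ the number of outages and $p$ the largest unit capacity. We determine how much more may be needed in a two-stage model when the corrective dispatch must obey ramp limits over $T$ periods, without load shedding or wind spillage. On a single bus, the reserves of any plan can be reduced to at most $T^2(w+Kp)$ per period while retaining every such outage and wind scenario that the plan covers. The bound does not depend on the number of units, and the reduction takes polynomial time and enumerates no scenarios. For $T$ divisible by four we construct systems on which the bound is tight within a factor of two for wind alone, and within a factor of four for every $K$ when the schedule minimizes energy cost. In the latter systems, changing the schedule cannot lower the order of the total cost of security. With two buses and four units, a forecast error in one period can force a least-cost schedule to carry a reserve exponential in $T$.

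**Key words:** Unit commitment problem; reserve scheduling; $n-1$ security; ramp constraints; lower bounds; network flows

---

## 1 Introduction

A long-standing rule of power system operation is to hold enough reserve to replace the largest unit and to absorb the error in the wind forecast. In unit commitment (UC) models this rule leads to compact constraints. Street et al. [14] and Pozo and Contreras [13] embed the worst outage of $K$ units in the scheduling problem. Gourtani, Xu, Pozo and Nguyen [8] combine the case $K=1$ with stochastic and distributionally robust models of wind. They schedule energy and reserves in the first stage and impose ramp limits in the second. A single capacity inequality per period, written for the worst outage and the lowest wind, takes the place of a post-contingency dispatch for each pair of outage and wind scenario.

A capacity inequality does not ensure that the surviving units can ramp to the required outputs. Even when they can, one unit may have to start rising early, a second may have to make room for it, and so on. Each of these movements uses scheduled reserve, and different events may call on different units. This raises two questions about the approach of [8]. Can reserves that are really deliverable be allocated without listing outages and scenarios? If so, how much larger than the usual rule must they be? Table 1 lists related work.

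Table 1: Treatments of reserve adequacy

| Reference | Disturbance | Approach |
|---|---|---|
| [3] | listed outages | explicit post-contingency dispatch |
| [13, 14] | $n-K$ outages, with wind in [13] | worst-outage constraint |
| [8] | $n-1$ outages and wind | worst-outage constraint, ramp limits in wind scenarios |
| [12] | wind | separate capacity and ramp reserves |
| [15] | forecast errors on a network | deployment scenarios |
| [17] | net load ramps | screening test and dispatch rule |
| This paper | $n-K$ outages and wind | worst-case bounds on the reserve |

We compare our results with earlier ones under three headings.

- *Deliverability of reserves.* It is well known that ramp limits and congestion can make reserves unusable [12, 15, 17]. Zhang et al. [17] also describe how units ramp against each other to preserve flexibility. These works give formulations, tests and policies. We are not aware of earlier bounds on the worst-case ratio between the reserve needed and the size of the disturbance.

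  Here we determine the order of this ratio on a single bus.

- *Sensitivity of linear programs.* General estimates, such as those of Cook et al. [4], bound the movement of each variable under one perturbation. Reserves must accommodate all perturbations, and adding such estimates over the units gives a bound that grows with the fleet.

  Here the bound is independent of the numbers of units and events.

- *Sparse subnetworks.* Lovász [11] showed that all edge connectivities from a root can be preserved while each node keeps only as many incoming arcs as its connectivity. Joó [9] treats real capacities. Baswana et al. [2] and Bansal et al. [1] allow arc failures, at a cost that is exponential in their number.

  Here we borrow Lovász's uncrossing argument and the node-by-node pruning of [1, 2]. We must preserve flows with many sources and sinks, and one outage deletes order $T$ arcs. The additional idea is to represent the failed units by extra supply at the time nodes, which makes the bound linear in $K$.

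Our contributions are as follows. In the single-bus lower bounds, $T$ is divisible by four.

- On a single bus, a reserve of $T^2(w+Kp)$ per period retains the coverage of any given plan. It is found by maximum flow computations (Theorem 3.1).
- For wind alone, there are systems in which every secure plan needs $T^2w/2$ in some period (Proposition 4.1). For every $K$, there are systems in which every secure plan of least energy cost needs $T^2(w+Kp)/4$, and other schedules pay the same order in total (Theorem 4.1). For suitable prices, the optimal solutions of the models in [8] themselves buy reserves of order $T^2w$ per period (Corollary 4.1).
- Network constraints are proposed in [8] as a next step. We show that one transmission line already rules out any bound polynomial in $T$ (Theorem 4.2).

Section 2 sets up the model. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 gives a small example, and Section 6 concludes.

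## 2 Reserve scheduling under ramp limits

### 2.1 Plans and events

We use the unit constraints of [8]. Unit $i$ has output limits $0\le\underline q_i\le\bar q_i\le p$, ramp limits $RU_i,RD_i$, start-up and shut-down limits $SU_i,SD_i$, and a given initial state $(u_{i0},q_{i0})$ with $0\le q_{i0}\le \bar q_i$. For a binary commitment $u$, let $\mathcal Q_i(u)$ be the set of trajectories $z\in\mathbb R^T$ satisfying

$$
\underline q_iu_{it}\le z_t\le\bar q_iu_{it},\qquad -D_{it}\le z_t-z_{t-1}\le U_{it},\qquad t=1,\dots,T, \tag{2.1}
$$

where $z_0=q_{i0}$ and

$$
U_{it}=RU_iu_{i(t-1)}+SU_i(1-u_{i(t-1)}),\qquad D_{it}=RD_iu_{it}+SD_i(1-u_{it}).
$$

The net load lies in a box $\Xi=\{\xi:\xi^{\min}\le\xi\le\xi^{\max}\}$ whose sides have length $w$. The forecast is $d\in\Xi$.

A *plan* consists of a commitment $u$, a *schedule* $q_i\in\mathcal Q_i(u)$ with $\sum_iq_i=d$, and reserves $r^{up}_{it},r^{dw}_{it}\ge0$. Each *band* $[q_{it}-r^{dw}_{it},\,q_{it}+r^{up}_{it}]$ must lie within the output limits in (2.1). The total reserve in period $t$ is

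$$
R_t=\sum_i\big(r^{up}_{it}+r^{dw}_{it}\big).
$$

The first-stage schedule in [8] need not itself serve $d$. If its bands contain a dispatch that does, we may take that dispatch as $q$ without changing the bands or $R_t$.

An *event* is a triple $(\tau,F,\xi)$, where $\tau$ is a period, $F$ is a set of at most $K$ units, and $\xi_t=d_t$ for $t<\tau$. In period $\tau$ the units in $F$ are lost and the rest of $\xi$ is revealed. A plan *covers* the event if there are trajectories $z_i\in\mathcal Q_i(u)$, $i\notin F$, within the bands such that

$$
z_{it}=q_{it}\quad(t<\tau),\qquad \sum_{i\notin F}z_{it}=\xi_t\quad(t\ge\tau). \tag{2.2}
$$

A plan is *secure* if it covers all events with $\tau=1$ and $\xi\in\Xi$. This is the two-stage information structure of [8]. Our upper bound treats all $\tau$ simultaneously, whereas our lower bounds need only $\tau=1$.

### 2.2 The capacity criterion

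Every secure plan satisfies, for all $t$ and all $|F|\le K$,

$$
\sum_{i\notin F}(q_{it}+r^{up}_{it})\ge\xi^{\max}_t,\qquad \sum_i(q_{it}-r^{dw}_{it})\le\xi^{\min}_t. \tag{2.3}
$$

For $K=1$, the first inequality is constraint (2.9) of [8] with no load shedding. The following elementary fact is our benchmark.

**Proposition 2.1** *The reserves of a plan satisfying (2.3) can be lowered to $R_t\le w+Kp$ without violating (2.3). If all ramp, start-up and shut-down limits are at least $p$, then (2.3) implies security.*

**Proof:** Lower the total down reserve to $d_t-\xi_t^{\min}$. If the total up reserve exceeds $\xi^{\max}_t-d_t+Kp$, lower it to that value. This preserves (2.3), because $K$ units contribute at most $Kp$. Under the additional hypothesis the periods decouple. The survivors can then produce any total in an interval which, by (2.3), contains $[\xi_t^{\min},\xi_t^{\max}]$. □

## 3 Upper bound and pruning scheme

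### 3.1 Network formulation

We pass to a flow problem by taking differences in time, a device that goes back to Veinott and Wagner [16]. Let $V=\{1,\dots,T+1\}$. For $y\in\mathbb R^T$, define $\Delta y\in\mathbb R^V$ by $(\Delta y)_t=y_t-y_{t-1}$, with $y_0=y_{T+1}=0$. For $x\in\mathbb R^V$, write $x(S)=\sum_{t\in S}x_t$. In particular $\Delta y(V)=0$.

Fix a plan. The possible deviations of unit $i$ from its schedule form the set

$$
Y_i=\{y:\ -r^{dw}_{it}\le y_t\le r^{up}_{it}\ \ (t\le T),\quad -\beta_{it}\le(\Delta y)_t\le\alpha_{it}\ \ (t\in V)\}.
$$

For $t\le T$, the numbers $\alpha_{it}=U_{it}-(q_{it}-q_{i(t-1)})$ and $\beta_{it}=D_{it}+(q_{it}-q_{i(t-1)})$ are the unused ramp limits. At $t=T+1$ we use the redundant bounds $\alpha_{it}=r^{dw}_{iT}$ and $\beta_{it}=r^{up}_{iT}$. All these numbers are nonnegative.

Consider the network with *time nodes* $t\in V$ and *unit nodes* $(i,t)$, in which unit $i$ owns the following arcs.

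| Arc | $t\to(i,t)$ | $(i,t)\to t$ | $(i,t)\to(i,t+1)$ | $(i,t+1)\to(i,t)$ |
|---|---|---|---|---|
| Capacity | $\alpha_{it}$ | $\beta_{it}$ | $r^{up}_{it}$ | $r^{dw}_{it}$ |

Let $\mathcal N^\tau$ be the subnetwork on the nodes with $t\ge\tau$, and let $V^\tau=\{\tau,\dots,T+1\}$. Let $Y_i^\tau$ consist of those $y\in Y_i$ that vanish before $\tau$. Reading $y_t$ as the net flow from $(i,t)$ to $(i,t+1)$, the elements of $Y_i^\tau$ correspond to the flows on the arcs of unit $i$ in $\mathcal N^\tau$ that are conserved at unit nodes. Such a flow draws the net amount $(\Delta y)_t$ from time node $t$.

For a node set $X$ of $\mathcal N^\tau$, let $\mathrm{cap}_i(X)$ be the capacity of the arcs of unit $i$ leaving $X$. Like every cut function, it is submodular. For $S\subseteq V^\tau$, the max-flow min-cut theorem [6] gives

$$
b_i(S):=\min\{\mathrm{cap}_i(X):X\cap V=S\}=\max\{\Delta y(S):y\in Y^\tau_i\}. \tag{3.1}
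$$

We suppress the dependence of $b_i$ on $\tau$.

Gale's theorem [7] states that supplies of total zero can be routed if and only if the supply of each node set is at most the capacity leaving it. The minimization in (3.1) is separate for each unit. Hence the plan covers $(\tau,F,\xi)$ if and only if

$$
\Delta\delta(S)\le\sum_{i\notin F}b_i(S)\quad\text{for all }S\subseteq V^\tau,\qquad\text{where }\ \delta=\xi-d+\sum_{i\in F}\tilde q_i. \tag{3.2}
$$

Here $\tilde q_i$ is $q_i$ with its entries before $\tau$ replaced by zero.

### 3.2 Pruning the reserves

We first reduce the capacities entering one time node. The lemma holds for arbitrary nonnegative capacities, and primes refer to the network after the reduction.

**Lemma 3.1** *Let $\sigma\in\mathbb R^V_+$ and $v\in V$. One can compute in polynomial time new capacities $\beta'_{iv}\in[0,\beta_{iv}]$, with $\sum_i\beta'_{iv}\le\sigma(V)-\sigma_v$, that have the following property. For each $\tau\le v$ there is a set $Z\subseteq V^\tau\setminus\{v\}$ such that, for all $S\subseteq V^\tau\setminus\{v\}$,*

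$$
b_i'(S)+b_i(Z)\ge b_i(S\cap Z)+b_i'(S\cup Z)\quad\text{for every } i, \tag{3.3}
$$

$$
\sum_i\big[b'_i(S\cup Z)-b_i(Z)\big]\ge\sigma(S\setminus Z). \tag{3.4}
$$

**Proof:** Add a source $s$ with an arc of capacity $\sigma_t$ to each time node $t\ne v$. For $\tau=v,v-1,\dots,1$, compute a maximum $s$–$v$ flow in $\mathcal N^\tau$ by shortest augmenting paths [5]. Start from zero for $\tau=v$ and from the preceding flow afterwards.

An augmenting path ends when it reaches $v$. The arcs leaving $v$ therefore carry no flow, and the flow on an arc entering $v$ never decreases. Let $\beta'_{iv}$ be the final flow on $(i,v)\to v$. These numbers sum to the final flow value, which is at most $\sigma(V)-\sigma_v$. Moreover, the maximum flow found for each $\tau$ respects the new capacities.

Fix $\tau$. Let $\{s\}\cup X$ be a minimum cut for the old capacities, and put $Z=X\cap V$. By minimality, $\mathrm{cap}_i(X)=b_i(Z)$ for each $i$. Since the maximum flow survives the reduction, every cut still has at least the capacity of this one. Thus

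$$
\sigma\big(V^\tau\setminus(S\cup Z\cup\{v\})\big)+\sum_ib_i'(S\cup Z)\ \ge\ \sigma\big(V^\tau\setminus(Z\cup\{v\})\big)+\sum_ib_i(Z),
$$

which is (3.4).

If $(i,v)\in X$, the maximum flow saturates $(i,v)\to v$, so $\beta'_{iv}=\beta_{iv}$. Consequently $\mathrm{cap}'_i$ and $\mathrm{cap}_i$ agree on all subsets of $X$. Let $X'$ attain the minimum defining $b_i'(S)$. Submodularity of $\mathrm{cap}_i'$ gives

$$
b_i'(S)+b_i(Z)=\mathrm{cap}'_i(X')+\mathrm{cap}'_i(X)\ge\mathrm{cap}_i(X'\cap X)+\mathrm{cap}'_i(X'\cup X),
$$

and (3.3) follows from (3.1). □

We can now state the upper bound.

**Theorem 3.1** *Consider any plan on a single bus and any $\omega\in\mathbb R_+^V$. Keeping the commitment and the schedule, one can lower the reserves in polynomial time so that*

$$
R_t\le T\,\omega(V)+T^2Kp\qquad\text{for all }t, \tag{3.5}
$$

*and every previously covered event with $\Delta(\xi-d)\le\omega$ is still covered. In particular, all covered events with $\xi\in\Xi$ can be retained with*

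$$
R_t\le T^2(w+Kp)\qquad\text{for all }t. \tag{3.6}
$$

**Proof:** Put $\sigma_t=\omega_t+Kp$ for $t\le T$ and $\sigma_{T+1}=\omega_{T+1}$. Apply Lemma 3.1 for $v=1,\dots,T+1$, each time to the network left by the previous application. We analyze the outcome in three steps.

Step 1. We show that each application preserves (3.2) for an event with $\Delta(\xi-d)\le\omega$. If $\tau>v$ or $v\in S$, then $b'_i(S)=b_i(S)$ and there is nothing to prove. Otherwise take $Z$ from the lemma.

For each failed unit $i\in F$, let $y_i$ attain the maximum in (3.1) for $b_i'(S\cup Z)$. Since $\Delta y_i(Z)\le b_i(Z)$,

$$
b_i'(S\cup Z)-b_i(Z)\le\Delta y_i(S\setminus Z). \tag{3.7}
$$

Capacities have only decreased, so $y_i$ is a deviation allowed by the original plan and $\tilde q_i+y_i\in[0,p]^T$. The entries of $\Delta(\tilde q_i+y_i)$ are therefore at most $p$, and the last one is at most zero. It follows that

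$$
\Delta\delta+\sum_{i\in F}\Delta y_i=\Delta(\xi-d)+\sum_{i\in F}\Delta(\tilde q_i+y_i)\le\sigma. \tag{3.8}
$$

Now sum (3.3) over the surviving units. Using (3.2) for $S\cap Z$, then (3.4) and (3.7), and finally (3.8), we obtain

$$
\begin{aligned}
\sum_{i\notin F}b_i'(S)&\ge\Delta\delta(S\cap Z)+\sum_{i\notin F}\big[b_i'(S\cup Z)-b_i(Z)\big]\\
&\ge\Delta\delta(S\cap Z)+\sigma(S\setminus Z)-\sum_{i\in F}\Delta y_i(S\setminus Z)\ \ge\ \Delta\delta(S).
\end{aligned}
$$

Step 2. Let $\beta'$ denote the capacities after all applications. Then

$$
\sum_{v\in V}\sum_i\beta'_{iv}\le\sum_{v\in V}\big(\sigma(V)-\sigma_v\big)=T\sigma(V).
$$

Any deviation $y$ of unit $i$ allowed by the final network satisfies

$$
y_t=-\sum_{v>t}(\Delta y)_v\le\sum_{v>t}\beta'_{iv},\qquad -y_t=-\sum_{v\le t}(\Delta y)_v\le\sum_{v\le t}\beta'_{iv}.
$$

We may therefore cap $r^{up}_{it}$ at the first sum and $r^{dw}_{it}$ at the second without excluding any such deviation. By Step 1 and Gale's theorem, the events remain covered. The new reserves satisfy $R_t\le T\sigma(V)$, which is (3.5).

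Step 3. For the box, take $\omega_t=(\xi_t^{\max}-d_t)+(d_{t-1}-\xi^{\min}_{t-1})$, omitting the first term when $t=T+1$ and the second when $t=1$. Then $\Delta(\xi-d)\le\omega$ on $\Xi$ and $\omega(V)=Tw$. This proves (3.6). □

The procedure uses only the plan and the vector $\sigma$. Started from the widest permitted bands, it returns a secure plan whenever any choice of reserves secures the given commitment and schedule. It does not decide whether that is the case.

## 4 Lower bounds

### 4.1 Wind uncertainty

In Sections 4.1–4.3, let $T=4n$. List the elements of $V$ as

$$
(\pi_0,\dots,\pi_T)=(4n,\,2n,\,4n-2,\,2n-2,\dots,2n+2,\,2,\ \ 2n+1,\,1,\,2n+3,\,3,\dots,2n-1,\,4n+1).
$$

The list starts at $T$ and ends at $T+1$. It places all even nodes before all odd nodes, and it alternates between nodes above $T/2$ and nodes at most $T/2$.

For $k=1,\dots,T$, put $\varepsilon_k=(-1)^k$. Let $\chi_k\in\mathbb R^T$ equal $\varepsilon_k$ in the periods $\min(\pi_{k-1},\pi_k)\le t<\max(\pi_{k-1},\pi_k)$ and zero elsewhere. Then $\Delta\chi_k$ is $+1$ at $\pi_{k-1}$, is $-1$ at $\pi_k$, and vanishes elsewhere. Every $\chi_k$ is nonzero in period $T/2$. With $S_k=\{\pi_0,\dots,\pi_{k-1}\}$, define the linear forms

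$$
f_k(\delta)=\Delta\delta(S_k),\qquad \varphi_t(\delta)=\sum_k|\chi_{kt}|\,f_k(\delta),\qquad L(\delta)=\sum_t\varphi_t(\delta).
$$

Let $e\in\mathbb R^T$ be the indicator of the even periods, and let $\zeta=e-\frac12\mathbf 1$.

**Lemma 4.1**

*(a) The vectors $\chi_k$ form a basis of $\mathbb R^T$, and $\delta=\sum_kf_k(\delta)\chi_k$ for all $\delta$.*

*(b) The coefficient of $\delta_t$ in $f_k(\delta)$ lies in $\{0,1\}$ for even $t$ and in $\{0,-1\}$ for odd $t$.*

*(c) With $\Phi=T^2/4+T/2-1$, we have $\varphi_{T/2}(e)=\Phi$ and $L(e)=T\Phi/2$. Both $\delta=e$ and $\delta=\zeta$ satisfy $\varphi_{T/2}(\delta)\ge T^2/4$ and $L(\delta)\ge T^3/8$.*

**Proof:** Part (a) holds because $f_j(\chi_k)$ equals one for $j=k$ and zero otherwise.

The coefficient in (b) is $1_{t\in S_k}-1_{t+1\in S_k}$. If $S_k$ contains an odd node, then it contains all even nodes, which gives the stated signs.

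For (c), note that $\Delta e$ is $+1$ at even nodes, zero at node 1, and $-1$ at the other odd nodes. Hence

$$
f_k(e)=k\ \ (k\le2n),\qquad f_{2n+1}(e)=2n-1,\qquad f_k(e)=4n+1-k\ \ (k\ge2n+2).
$$

These values sum to $4n^2+2n-1=\Phi$. The support of $\chi_k$ has size $2n$ for odd $k$. For even $k$ its size is $2n-2$, $2n-1$ or $2n+2$ according as $k<2n$, $k=2n$ or $k>2n$. Therefore

$$
L(e)=2n\Phi-2n(n-1)-2n+2n^2=2n\Phi.
$$

Next, $f_k(\mathbf 1)$ is one for $k\ge2n+2$ and zero otherwise, so $\varphi_{T/2}(\mathbf 1)=2n-1$ and $L(\mathbf 1)=4n^2$. It follows that $\varphi_{T/2}(\zeta)=4n^2+n-\frac12\ge 4n^2$ and $L(\zeta)=8n^3+2n^2-2n\ge 8n^3$. □

Part (b) has three consequences that we use below:

$$
|f_k(\delta)|\le T\|\delta\|_\infty,\qquad |L(\delta)|\le T^2\|\delta\|_1,\qquad \max_{\|\delta\|_\infty\le w/2}|f_k(\delta)|=wf_k(\zeta). \tag{4.1}
$$

Our first example uses units that cannot change their output while running.

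**Proposition 4.1** *For $K=0$, $w>0$ and $T$ divisible by four, there is a single-bus system of $T$ units that has a secure plan, and in which every secure plan has $R_{T/2}\ge T^2w/2$.*

**Proof:** Let $M=Tw$. Unit $k$ is initially off and has output limits $2^kTM\pm M$. Set $RU_k=RD_k=0$ and $SU_k=SD_k=\bar q_k$. Let $d_t=TM\sum_k2^k|\chi_{kt}|$, and center $\Xi$ at $d$.

A set $A$ of running units produces within $TM$ of $TM\sum_{k\in A}2^k$, and these nominal values are at least $2TM$ apart for different sets. Every plan must therefore run unit $k$ exactly on the support of $\chi_k$, where its output is constant. By Lemma 4.1(a), the only dispatch that can serve $d+\delta$ moves unit $k$ from its nominal output by $f_k(\delta)\chi_k$. By (4.1), this is feasible throughout $\Xi$.

The bands of a secure plan contain the dispatches for both $\delta=w\zeta$ and $\delta=-w\zeta$. Hence $R_{T/2}\ge2w\varphi_{T/2}(\zeta)\ge T^2w/2$. □

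### 4.2 Unit outages

Proposition 4.1 relies on very large units, so it says nothing about the term $Kp$ in (3.6). We now build flexible units that behave in a similar way and can be divided into small ones.

Fix $M>0$. For $k=1,\dots,T$, unit $k$ has zero minimum output, initial output $TM$, and limits $RU_k=SU_k=TM$ and $RD_k=SD_k=M$. Define its reference trajectory $q_k^*$ by prescribing the step into each period $t=\pi_j\le T$:

$$
q^*_{kt}-q^*_{k(t-1)}=\begin{cases}TM,& j<k-1,\\ (T-1)M,& j=k-1,\\ 0,& j=k,\\ -M,& j>k.\end{cases} \tag{4.2}
$$

Its capacity is $q^*_{kT}$ if $k<T$, and $q^*_{TT}+M$ if $k=T$. All capacities are at most $(T^2+T)M$. Switching such a unit off only restricts its trajectories, so we call a trajectory *feasible* if it satisfies (2.1) with the unit always on.

**Lemma 4.2**

*(a) The trajectory $q_k^*+s\chi_k$ is feasible for unit $k$ whenever $|s|\le M$.*

*(b) If the trajectories $q_k^*+y_k$ are feasible and $\delta=\sum_ky_k$, then*

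$$
\sum_k\varepsilon_ky_{kt}\ge\varphi_t(\delta)\qquad\text{for all }t. \tag{4.3}
$$

*Equality holds when $y_k=f_k(\delta)\chi_k$ for all $k$.*

**Proof:** Every step in (4.2) is at least $-M$. Since $\pi_0=T$, the last step is at least $(T-1)M$. Thus

$$
(T-t)M\le q^*_{kt}\le q^*_{kT}-tM\qquad(0\le t<T).
$$

In periods $1,\dots,T-1$ the output is therefore at least $M$ away from both limits. Only $\chi_T$ is nonzero in period $T$, and unit $T$ has the same margin there. Adding $s\chi_k$ changes only the steps with $j=k-1$ and $j=k$, and these remain in $[-M,TM]$. This proves (a).

For (b), unit $k$ is already at its upper ramp limit at $\pi_j$ for $j<k-1$, so $\Delta y_k\le0$ at these nodes. For $j>k$ it is at its lower ramp limit, or $\pi_j=T+1$ and it ends at capacity. In both cases $\Delta y_k\ge0$ at $\pi_j$. Since $\Delta y_k(V)=0$, we conclude that

$$
f_j(y_k)\le0\qquad\text{for all }j\ne k.
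$$

Expanding $y_k$ by Lemma 4.1(a) gives

$$
\varepsilon_ky_{kt}=\sum_j\varepsilon_k\varepsilon_j|\chi_{jt}|f_j(y_k)\ge\sum_j|\chi_{jt}|f_j(y_k)=\varphi_t(y_k),
$$

with equality if $y_k$ is a multiple of $\chi_k$. Summing over $k$ proves (b). □

For marginal costs $c_i$, let $C(q)=\sum_{i,t}c_iq_{it}$, and let $C^*$ be the least value of $C$ over all commitments and schedules.

**Theorem 4.1** *Let $T$ be divisible by four, and let $K\ge0$, $p>0$, $w\ge0$ and $c>\gamma>0$. There is a single-bus system with zero minimum outputs, capacities at most $p$, marginal costs in $\{c-\gamma,c,c+\gamma\}$, and $\Xi$ centered at $d$, in which:*

*(a) some secure plan has $C(q)=C^*$;*

*(b) every secure plan with $C(q)=C^*$ has $R_{T/2}\ge T^2(w+Kp)/4$;*

*(c) every secure plan satisfies*

$$
\frac{C(q)-C^*}{\gamma}+\sum_tR_t\ \ge\ \frac{T^3}{8}(w+Kp). \tag{4.4}
$$

**Proof:** We proceed in four steps.

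Step 1. Take $M=T(w+(K+1)p)$. Replace each unit $k$ above by $N=\lceil(T^2+T)M/p\rceil$ copies, with all outputs and limits divided by $N$. We call these the *slow* units. A copy $i$ of unit $k$ has $\varepsilon_i=\varepsilon_k$ and reference trajectory $q_k^*/N$. By convexity, the possible total outputs of these copies are exactly the feasible trajectories of unit $k$.

Add $K$ *fast* units, each with initial output zero and with capacity and all ramp limits equal to $p$. A fast unit has $\varepsilon_i=0$ and reference trajectory $pe$. Set $c_i=c+\gamma\varepsilon_i$ for all units, and let $d$ be the sum of the reference trajectories $q_i^*$.

For a dispatch $z$, write $\psi_t(z)=\sum_i\varepsilon_i(z_{it}-q^*_{it})$. Every schedule $q$ sums to $d$, so

$$
C(q)-C(q^*)=\gamma\sum_t\psi_t(q). \tag{4.5}
$$

Step 2. Suppose the fast units produce a total of $x\in[0,Kp]^T$ in a schedule $q$. The slow units then deviate by $Kpe-x$ in total. This vector is nonnegative in even periods and nonpositive in odd ones. By (4.3) and Lemma 4.1(b),

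$$
\psi_t(q)\ge\varphi_t(Kpe-x)\ge0.
$$

Hence $C^*=C(q^*)$, and every schedule of cost $C^*$ has $\psi_t(q)=0$ for all $t$.

Step 3. Commit all units, schedule $q^*$, and take the widest bands. Given an event $(1,F,\xi)$ with $\xi\in\Xi$, put $\delta=\xi-d+Kpe$. Assign the trajectory $(q_k^*+f_k(\delta)\chi_k)/N$ to each copy of unit $k$. By (4.1) and Lemmas 4.1(a) and 4.2(a), these trajectories are feasible and sum to $\xi$.

Since $|F|\le K$, there are at least as many surviving fast units as failed slow units. A fast unit can follow any trajectory in $[0,p]^T$. Give the trajectory of each failed slow unit to a different surviving fast unit, and keep the other fast units at zero. The event is covered, which proves (a).

Step 4. Take any secure plan. Let $z$ be a dispatch covering the event in which all fast units fail and $\xi=d+w\zeta$. The slow units then deviate from $q^*$ by $w\zeta+Kpe$ in total. Their outputs under both $z$ and $q$ lie in the bands, so (4.3) gives

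$$
R_t+\psi_t(q)\ge\psi_t(z)\ge w\varphi_t(\zeta)+Kp\,\varphi_t(e). \tag{4.6}
$$

Setting $t=T/2$ and using Step 2 and Lemma 4.1(c) proves (b). Summing over $t$ and using (4.5) and Lemma 4.1(c) proves (c). □

We draw three consequences.

- *The cost of security.* Let reserve have price $\kappa>0$. In this system, Proposition 2.1 shows that (2.3) can be met at a cost of at most $\kappa T(w+Kp)$ above $C^*$. By (4.4) and (3.6), the least additional cost of security lies between $\min(\gamma,\kappa)T^3(w+Kp)/8$ and $\kappa T^3(w+Kp)$.

- *The cost of corrective action.* This term is omitted in [8] because outages are rare. For $K=1$ and $w=0$, Lemma 4.2 shows that losing the fast unit raises the least generation cost by exactly $\gamma pL(e)=\Phi\cdot\gamma pT/2$. This is $\Phi$ times the extra cost of replacing its energy at the highest marginal cost in the system.

- *Sharpness of (3.5).* Take the $T$ undivided units, the schedule $q^*$ and $K=0$. Raise the load by $\theta\in(0,M]$ in the last period only. Then $f_k(\delta)=\theta$ for all $k$, so the event can be covered, and (4.3) forces $R_{T/2}\ge T\theta$. Since we may take $\omega(V)=\theta$, the bound (3.5) is attained exactly.

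### 4.3 The moment and mixture models

The models of [8] allow shedding and spillage at a price, and they minimize the worst expected cost over a set $\mathcal P$ of distributions. Their optimal solutions can also require quadratic reserves.

Take the system of Theorem 4.1 with $K=0$ and $p=w>0$, and use it as data for problem (2.13) of [8], with constraints (2.1)–(2.12) of that paper. Choose the remaining data as follows.

- Fixed costs are zero, and reserves are restricted only by nonnegativity and the output limits.
- Scheduled energy and deployed up reserve cost $c_i$, and deployed down reserve costs $-c_i$.
- Scheduled reserve has price $\kappa\in(0,\gamma/4]$.
- Shedding and spillage have prices of at least $c+2\gamma T^2$.

Let $P^*$ give probability $1/2$ to each of $\xi^\pm=d\pm w\zeta$.

**Corollary 4.1** *With these data, let $\mathcal P$ be any set of distributions on $\Xi$ with mean $d$ that contains $P^*$. Then every optimal solution has $\frac1T\sum_tR_t\ge(T^2/4-1)w$.*

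This includes the moment model of [8] with mean $d$. It also includes the mixture model whenever all components are supported on $\Xi$ with mean $d$ and one of them is $P^*$.

**Proof:** Write $R=\sum_tR_t$ and $R^*=2wL(\zeta)\ge T^3w/4$.

We first bound the optimal value from above. Schedule $q^*$, and answer $\xi$ by the deviations $f_k(\xi-d)\chi_k$, shared equally among the copies. By (4.1), this needs a total reserve of $R^*$. The dispatch is affine in $\xi$, so its expected energy cost is $C^*$ under every distribution in $\mathcal P$. The upper ends of the bands sum to at least $d_t+w/2$. By Lemma 4.2(a) and (4.1), the installed capacity is at least $d_t+3w/2$. Adding at most $w$ of up reserve per period therefore satisfies the $n-1$ constraint of [8] without shedding. The optimal value is thus at most $C^*+\kappa(R^*+Tw)$.

Now take any feasible solution, with dispatches $z^\pm$ at $\xi^\pm$. Put $\Psi^\pm=\sum_t\psi_t(z^\pm)$ and $\eta^\pm=\xi^\pm-\sum_iz_i^\pm$. The energy and penalty cost at $\xi^\pm$ is at least

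$$
C^*+c\sum_t(\xi_t^\pm-d_t)+\gamma\big(\Psi^\pm+2T^2\|\eta^\pm\|_1\big).
$$

Both dispatches lie in the bands, so $\Psi^-\ge\Psi^+-R$. By (4.3) and (4.1), $\Psi^+\ge wL(\zeta)-T^2\|\eta^+\|_1$. Averaging under $P^*$ shows that the objective is at least

$$
C^*+\kappa R+\frac\gamma2(R^*-R).
$$

At an optimum, the two bounds give $(\gamma/2-\kappa)(R^*-R)\le\kappa Tw$. Since $\kappa\le\gamma/4$, we obtain $R\ge R^*-Tw$. □

### 4.4 Two buses

Consider a western and an eastern bus joined by a lossless line. The eastward flow is western generation minus western load. Both the schedule and the corrective dispatch must respect the line limit. Let $\mathrm{Fib}_j$ denote the Fibonacci numbers, with $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

**Theorem 4.2** *Let $T$ be even, $\theta>0$ and $c>\gamma>0$. There is a two-bus system with four units and marginal costs $c\pm\gamma$ that has the following properties. Some plan with $C(q)=C^*$ covers an increase of $\theta$ in the western load of period 1. Every plan that covers this event satisfies*

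$$
\frac{C(q)-C^*}{\gamma}+R_T\ \ge\ 2\,\mathrm{Fib}_{T/2+1}\,\theta.
$$

On a single bus, (3.5) bounds the reserve needed for such an event by $T\theta$.

**Proof:** Let $M=2\,\mathrm{Fib}_{T/2+1}\theta$. Table 2 gives the data and a reference schedule $q^*$. Minimum outputs are zero, $SU_i=RU_i$ and $SD_i=RD_i$. The initial outputs are those in the last column, and the forecast loads are those determined by the listed outputs and flow.

Table 2: The two-bus system (power in multiples of $M$, periods modulo 4)

| | Bus | Cost | Capacity | $RU$ | $RD$ | $t\equiv1$ | $t\equiv2$ | $t\equiv3$ | $t\equiv0$ |
|---|---|---|---|---|---|---|---|---|---|
| Unit 1 | west | $c+\gamma$ | 6 | 5 | 2 | 4 | 2 | 6 | 5 |
| Unit 2 | west | $c-\gamma$ | 6 | 1 | 4 | 4 | 1 | 2 | 3 |
| Unit 3 | east | $c+\gamma$ | 6 | 5 | 2 | 6 | 5 | 4 | 2 |
| Unit 4 | east | $c-\gamma$ | 6 | 1 | 4 | 2 | 3 | 4 | 1 |
| Eastward flow | | | 1 | | | 0 | 1 | 0 | $-1$ |

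Step 1. Let $q^*+y$ be any feasible dispatch when the western load of period 1 is raised by $\theta'\ge0$. Put $g_t=-y_{2t}$ and $h_t=-y_{4t}$, with $g_0=h_0=0$. The binding ramp-up limits of units 2 and 4 give

$$
g_t\ge g_{t-1}\quad(t\not\equiv2),\qquad h_t\ge h_{t-1}\quad(t\not\equiv0). \tag{4.7}
$$

For $t\equiv2$, the line is full eastward, unit 1 is at its ramp-down limit, and unit 3 was at capacity in period $t-1$. Using these facts in turn, together with the power balance, we obtain

$$
g_t\ge y_{1t}\ge y_{1(t-1)}\ge g_{t-1}+h_{t-1}+\theta'1_{t=2}. \tag{4.8}
$$

For $t\equiv0$, the symmetric argument gives

$$
h_t\ge y_{3t}\ge y_{3(t-1)}\ge g_{t-1}+h_{t-1}. \tag{4.9}
$$

By induction, $g_t,h_t\ge0$. Moreover, in period $2j$ the variable just updated by (4.8) or (4.9) is at least $\mathrm{Fib}_j\theta'$, and the other is at least $\mathrm{Fib}_{j-1}\theta'$. Consequently the quantity

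$$
\psi_t:=y_{1t}+y_{3t}-y_{2t}-y_{4t}=2(g_t+h_t)+\theta'1_{t=1}
$$

is nonnegative, and $\psi_T\ge2\,\mathrm{Fib}_{T/2+1}\theta'$.

Step 2. Taking $\theta'=0$ shows that every schedule satisfies

$$
C(q)-C(q^*)=\gamma\sum_t\psi_t(q)\ge\gamma\psi_T(q)\ge0.
$$

In particular $C^*=C(q^*)$. If a dispatch $z$ covers the event, then $R_T\ge\psi_T(z)-\psi_T(q)$. Taking $\theta'=\theta$ for $z$ yields the stated inequality.

Step 3. It remains to cover the event from $q^*$. Define $g$ and $h$ by equality in (4.7)–(4.9) with $\theta'=\theta$, and set

$$
(y_{1t},y_{3t})=\begin{cases}(g_t+h_t+\theta1_{t=1},\ 0),&t\equiv1,\\ (0,\ g_t+h_t),&t\equiv3,\\ (g_t,\ h_t),&t\text{ even}.\end{cases}
$$

This dispatch is balanced, and every constraint that binds at $q^*$ still holds with equality. Every other constraint has slack at least $M$ at $q^*$. Since $|y_{it}|\le M/2$, no output, step or line flow changes by more than $M$. The dispatch is therefore feasible within the widest bands. □

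## 5 Case study

For $T=4$ the order in Section 4.1 is $\pi=(4,2,3,1,5)$. Table 3 shows the four groups of slow units and their least-cost response to the loss of a fast unit scheduled at $(0,p,0,p)$. The deviations sum to the lost output, but in period 2 their absolute values sum to $5p$. By (4.6), no response needs less reserve in that period.

Table 3: The construction for $T=4$

| Group | Cost | Capacity$/M$ | Schedule$/M$ | Deviation$/p$ |
|---|---|---|---|---|
| 1 | $c-\gamma$ | 5 | $(3,3,2,5)$ | $(0,-1,-1,0)$ |
| 2 | $c+\gamma$ | 10 | $(3,6,6,10)$ | $(0,2,0,0)$ |
| 3 | $c-\gamma$ | 15 | $(4,8,11,15)$ | $(-1,-1,0,0)$ |
| 4 | $c+\gamma$ | 20 | $(7,11,15,19)$ | $(1,1,1,1)$ |

Table 4 evaluates our formulas for longer horizons. Each entry is a worst-case peak reserve for a least-cost schedule, divided by the size of the disturbance. On a single bus without ramp limits, this ratio is at most one.

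Table 4: Reserve per unit of disturbance

| Disturbance | $T=4$ | $T=24$ | $T=48$ |
|---|---|---|---|
| $n-1$ outage, one bus, lower bound $\Phi$ | 5 | 155 | 599 |
| $n-1$ outage, one bus, upper bound $T^2$ | 16 | 576 | 2,304 |
| Load increase in one period, one bus, exact | 4 | 24 | 48 |
| Load increase in one period, two buses, lower bound | 4 | 466 | 150,050 |

## 6 Conclusion

On a single bus, the aim of [8] to schedule reserves without listing pairs of outages and wind scenarios can be achieved under ramp limits, for any commitment and schedule that can be secured at all. The reserve must then exceed the usual rule by a factor of order $T^2$ in the worst case. No other allocation method can improve this order, and a single transmission line can make the factor exponential.

Our examples are extremal, and we make no claim about typical systems. For fixed $K$ and $w/p$, the system of Theorem 4.1 has order $T^4$ units, and its slow units ramp up $T$ times faster than they ramp down. The exact constant in (3.6) remains open. We also do not know whether outages alone force quadratic reserves when the schedule may be changed at no cost. Finally, our upper bound assumes that the remaining net load is revealed at once, and it does not address the multistage setting of Lorca et al. [10].
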